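# Sharp Rates for Adversarial Training with Timescale Separation in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chakraborty, Sun and Huang (2024) defend a reinforcement learning agent against an attacker who controls another agent with probability $\epsilon$. Their defense is projected gradient descent ascent with two learning rates, and their analysis gives a $\delta$-optimal robust policy, on average, after $O(\delta^{-10})$ iterations. We determine the rate of this algorithm with constant learning rates, without modifying it. It needs $\Theta(\epsilon^2/\delta^2)$ iterations, up to an additive $O(\log(1/\delta))$. The ratio of the learning rates must also be at least of order $\epsilon^2/\delta^2$. The upper bound holds in every game with a finite minimax mismatch coefficient, and extends to the last iterate with logarithmic loss. Its constant depends on the smallest positive initial probability. If the constant may depend on the initial distribution only through the mismatch coefficient, we obtain $O(\delta^{-3})$ for the last iterate. With unbiased noisy gradients and a fully supported initial distribution, the rate is $\Theta(\delta^{-4})$.

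## 1 Introduction

A reinforcement learning (RL) agent can be attacked through the behavior of the other agents in its environment (Gleave et al., 2019). Liu et al. (2024) model an attacker with only partial control of such an agent, measured by a budget $\epsilon$. As a defense, they train the victim slowly against an attacker that learns quickly.

Their main theorem uses learning rates $\eta_\nu\asymp\delta^8$ for the victim and $\eta_\alpha\asymp\delta^4$ for the attacker. Its proof, based on Daskalakis et al. (2020), takes order $\delta^{-10}$ iterations. A $\delta^{-2}$ rate is stated only for a variant that computes an exact best response at every step. Zeng et al. (2022) obtain $O(\delta^{-3})$, but they add entropy regularization and assume uniformly mixed equilibria. These results leave open how fast the plain algorithm is, how much separation it needs, and whether a small budget makes training easier.

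Our contributions answer these questions.

**(1)** With exact gradients, we bound the excess exploitability after $T$ steps by a multiple of
$$\frac1{\eta_\nu T}+\epsilon^2\eta_\nu+\epsilon\sqrt{\frac{\eta_\nu}{\eta_\alpha}}$$
plus an exponentially small term. This gives $O(\epsilon^2/\delta^2+\log(1/\delta))$ iterations.

**(2)** With noisy gradients, we prove a bound of $O(\delta^{-4})$ iterations.

**(3)** We show that each polynomial term in these bounds is necessary, already in $2\times2$ games.

## 2 Preliminaries

A two-agent Markov game has a finite state space $\mathcal S$, finite action spaces $\mathcal A_\nu,\mathcal A_\alpha$, a transition kernel $P_0$, a victim reward $r_0\in[0,1]$, an initial distribution $\rho$ and a discount $\gamma\in(0,1)$. We write $S=|\mathcal S|$, $A=|\mathcal A_\nu|$ and $H=1/(1-\gamma)$.

Policies are directly parameterized: $x\in\mathcal X=\Delta(\mathcal A_\nu)^{\mathcal S}$ for the victim $\nu$, and $y\in\mathcal Y=\Delta(\mathcal A_\alpha)^{\mathcal S}$ for the agent $\alpha$. The victim's expected discounted return is $V_\rho(x,y)$. The state visitation is
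$$d_\rho^{x,y}(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s).$$
Unmarked norms are Euclidean, and $\mathcal P$ denotes Euclidean projection.

## 3 Attacks with partial control

Fix a benign policy $\hat y\in\mathcal Y$ and a budget $\epsilon\in[0,1]$. When the attacker chooses $y$, the victim receives
$$J(x,y)=V_\rho\big(x,(1-\epsilon)\hat y+\epsilon y\big).$$

**Definition 1 (Exploitability).** Let $\phi(x)=\min_yJ(x,y)$ and $\operatorname{Expl}(x)=-\phi(x)$. The excess exploitability of the victim and the error of the attacker are
$$f(x)=\operatorname{Expl}(x)-\min_{x'}\operatorname{Expl}(x'),\qquad e(x,y)=J(x,y)-\phi(x).$$

Both lie in $[0,H]$. The most robust policies are the zeros of $f$.

## 4 Adversarial training with two timescales

We study Algorithm 2 of Liu et al. (2024) with constant learning rates $0<\eta_\nu\le\eta_\alpha$ and arbitrary initial policies:
$$x_{t+1}=\mathcal P_{\mathcal X}\big(x_t+\eta_\nu\nabla_xJ(x_t,y_t)\big),\qquad y_{t+1}=\mathcal P_{\mathcal Y}\big(y_t-\eta_\alpha\nabla_yJ(x_t,y_t)\big).\tag{1}$$
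Write $f_t=f(x_t)$ and $e_t=e(x_t,y_t)$. Let $\bar f_T$ be the average of $f_t$ over $T/2<t\le T$.

**Intuition for the analysis.** The function $f$ is not convex. However, a nearest point to $x$ in a sublevel set of $f$ is at least as robust as $x$ in every state. As a result, within a radius independent of $\delta$, distances to sublevel sets obey the usual inequality of convex optimization up to constants. The attacker's error enters this inequality linearly.

Two further facts give the sharp rate. An exact projected policy gradient step improves the attacker for any learning rate, so $\eta_\alpha$ can be large. Also, the victim soon discards all actions that are much worse than optimal against $\hat y$. From then on it moves only $O(\epsilon\eta_\nu)$ per step.

## 5 Theoretical analysis

**Definition 2 (Minimax mismatch; Daskalakis et al., 2020; Liu et al., 2024).** Let $C\in[1,\infty]$ be the least number such that every policy of either player has a best response in $J$ for which the resulting pair satisfies
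$$d_\rho^{x,(1-\epsilon)\hat y+\epsilon y}\le C\rho.$$
Let $\mu$ be the smallest positive entry of $\rho$.

If $C$ is finite, then $C\le1/\mu$. This does not require $\rho$ to have full support.

**Theorem 1 (Exact gradients).** *Suppose $C<\infty$, and let $T\ge1$.*

*(a) Put*
$$\mathcal E=\frac1{\eta_\nu T}+\exp\Big(-\frac T{256HC}\Big)+\min\Big\{\epsilon,\ \epsilon^2\eta_\nu+\epsilon\sqrt{\eta_\nu/\eta_\alpha}\Big\}.$$
*Then $\bar f_T\le\Lambda\mathcal E$ and $f_T\le\Lambda\mathcal E\log(2T)$, where $\Lambda=\operatorname{poly}(S,A,H,1/\mu)$.*

*(b) If $\eta_\nu\le1$ and $\eta_\alpha\ge1/\eta_\nu$, then*
$$f_T\le\operatorname{poly}(S,A,H,C)\Big(\frac1{\eta_\nu T}+\sqrt{\eta_\nu}\Big).$$

**Theorem 2 (Noisy gradients).** *Suppose $\rho$ has full support and $\eta_\alpha\le1$. Replace the gradients in (1) by estimates that, given the past, are unbiased and have norms with third moment at most $\sigma^3$. Then*
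$$\mathbb E\bar f_T\le\operatorname{poly}(S,A,|\mathcal A_\alpha|,H,1/\mu,\sigma)\Big(\frac1{\eta_\nu T}+\eta_\alpha+\sqrt{\eta_\nu/\eta_\alpha}\Big).$$

**Theorem 3 (Lower bounds).** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge6$ and $0<\eta_\nu\le\eta_\alpha$. Consider games with one state, two actions per player and $\gamma=1/2$, so that $C=\mu=1$.*

*(a) For every $\epsilon\in(0,1]$, some such game and initialization give*
$$\bar f_T\ge c_0\Big(\min\Big\{1,\frac1{\eta_\nu T}\Big\}+\min\Big\{\epsilon,\ \epsilon^2\eta_\nu+\epsilon\sqrt{\eta_\nu/\eta_\alpha}\Big\}\Big).$$

*(b) For $\epsilon=1$ and $\eta_\alpha\le1/2$, some such game, initialization and unbiased estimates of norm at most $4$ give*
$$\mathbb E\bar f_T\ge c_0\Big(\min\Big\{1,\frac1{\eta_\nu T}\Big\}+\eta_\alpha+\sqrt{\eta_\nu/\eta_\alpha}\Big).$$

**Remark.** Liu et al. measure the average over all $T$ iterates. Summing the last-iterate bounds of Theorem 1 gives $\tilde O(\epsilon^2\delta^{-2}+\delta^{-1})$ and $\tilde O(\delta^{-3})$ iterations for that criterion. Theorem 3 also applies to it, since the full average is at least $\bar f_T/2$.

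**Implications.** For $\epsilon>0$, choose $\eta_\nu=1/(\epsilon\sqrt T)$ and $\eta_\alpha=\sqrt T/\epsilon$. These rates require no knowledge of the game, and give
$$\mathcal E\le\frac{3\epsilon}{\sqrt T}+\exp\Big(-\frac T{256HC}\Big).$$
Conversely, suppose a choice of rates guarantees $\bar f_T\le\delta<c_0\epsilon$ in the games of Theorem 3. Then
$$T\ge\frac{c_0^2\epsilon^2}{\delta^2},\qquad\frac{\eta_\alpha}{\eta_\nu}\ge\frac{c_0^2\epsilon^2}{\delta^2},\qquad T\ge\frac{c_0^3\epsilon^2}{\eta_\alpha\delta^3}.$$
Thus both the iteration count and the separation are sharp. The third inequality shows that the rate $\epsilon^2/\delta^2$ requires a *large* attacker step, $\eta_\alpha=\Omega(1/\delta)$.

With $\eta_\nu=T^{-2/3}$, Theorem 1(b) improves the exponent of Liu et al. from $10$ to $3$ with constants polynomial in their parameters. It also controls the last iterate and has no dependence on $|\mathcal A_\alpha|$.

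With noise, $\eta_\nu=T^{-3/4}$ and $\eta_\alpha=T^{-1/4}$ give $O(\delta^{-4})$ iterations, which Theorem 3(b) matches. Proofs are in Appendices A and B.

## 6 Related work

**Two-timescale policy gradient.** Daskalakis et al. (2020) first proved global convergence of this scheme. Their bound of order $\delta^{-12.5}$ episodes also pays for exploration in the REINFORCE estimator, so its feedback model differs from that of Theorem 2. Zeng et al. (2022) and Kalogiannis et al. (2025) analyze regularized versions. Kitamura et al. (2026) obtain $O(\delta^{-4})$ for classes of robust MDPs, given worst-case subgradients. Ha (2026) proves lower bounds for two-timescale stochastic descent ascent in nonconvex-PŁ games.

**Other algorithms for Markov games.** Optimistic methods that maintain a separate value estimate reach $\tilde O(1/\delta)$ iterations (Cen et al., 2023), or a linear rate with game-dependent constants (Song et al., 2023). At a fixed positive budget these are faster than (1), and Theorem 3 shows that constant learning rates cannot match the former worst-case bound. When $\epsilon=o(\sqrt\delta)$, our bound is $o(1/\delta)$, with constants polynomial in $S,A,H,1/\mu$.

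**Techniques we borrow.** The mixed game in Appendix B.1 is from Liu et al. (2024). Lemma 2 uses conservative policy improvement (Kakade and Langford, 2002), and Lemma 3 uses policy switching (Chang et al., 2004). The large-step analysis of single-agent projected policy gradient is due to J. Liu et al. (2023), and Lemma 4 is a version of their improvement bound. Distances to sublevel sets are a standard tool in convex optimization (e.g., Yang and Lin, 2018). The last step of Lemma 7 is the suffix-average argument of Shamir and Zhang (2013).

## 7 Discussion and limitations

We have determined how the accuracy of (1) depends on the learning rates and, with exact gradients, on the attack budget. The results are tabular, and the polynomial prefactors are not optimized. The lower bounds concern this algorithm with constant learning rates. We do not know whether the $\delta^{-2}$ rate holds with a constant polynomial in $C$ in place of $1/\mu$. Under that requirement, our results place the exponent between $2$ and $3$.

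## References

- S. Cen, Y. Chi, S. Du, L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. ICLR, 2023.
- H. S. Chang, R. Givan, E. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 2004.
- C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.
- A. Gleave, M. Dennis, C. Wild, N. Kant, S. Levine, S. Russell. Adversarial policies: Attacking deep reinforcement learning. arXiv:1905.10615, 2019.
- J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.
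- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
- J. Liu, W. Li, D. Lin, K. Wei, Z. Zhang. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, 2023.
- X. Liu, S. Chakraborty, Y. Sun, F. Huang. Rethinking adversarial policies: A generalized attack formulation and provable defense in RL. ICLR, 2024. arXiv:2305.17342.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- Z. Song, J. Lee, Z. Yang. Can we find Nash equilibria at a linear rate in Markov games? ICLR, 2023.
- T. Yang, Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. *JMLR*, 2018.
- S. Zeng, T. Doan, J. Romberg. Regularized gradient descent ascent for two-player zero-sum Markov games. NeurIPS, 2022.

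## Appendix A. Examples of timescale separation: proof of Theorem 3

Take one state, $\gamma=1/2$ and reward matrix $M/2$ with $M\in[0,1]^{2\times2}$. Then $V_\rho(x,y)=x^\top My$. In the coordinate $u=x(1)-x(2)$, a projected ascent step with gradient $g$ adds $\eta_\nu(g_1-g_2)$ and clips to $[-1,1]$.

It suffices to attain each summand of the theorem in some game, because the largest summand is a fixed fraction of the sum. We call the set of times $T/2<t\le T$ the *window*.

**Example 1 (A slow victim).** Let $\lambda=\min\{1,1/(\eta_\nu T)\}$. Give $M$ the rows $(\lambda,\lambda)$ and $(0,0)$, and start from $x_0(1)=0$. For $t\le T$ we have $x_t(1)\le t\eta_\nu\lambda/2\le1/2$. Hence $\bar f_T\ge\lambda/2$.

**Example 2 (Persistent oscillation).** Let $M$ be the identity, let $\hat y$ be uniform, and put $v=y(1)-y(2)$. Then $J=(1+\epsilon uv)/2$ and $f=\epsilon|u|/2$. Set
$$\omega=\sqrt{\eta_\nu/\eta_\alpha}\le1,\qquad\theta=\epsilon\sqrt{\eta_\nu\eta_\alpha},\qquad z=u/\omega.$$
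Note that $\theta\omega=\epsilon\eta_\nu$. The updates are
$$z_{t+1}=\operatorname{clip}_{[-1/\omega,1/\omega]}(z_t+\theta v_t),\qquad v_{t+1}=\operatorname{clip}_{[-1,1]}(v_t-\theta z_t).$$
Start from $u_0=v_0=1$. An unclipped step multiplies $z^2+v^2$ by $1+\theta^2$, and a clipped coordinate has modulus at least $1$. Therefore $z_t^2+v_t^2\ge1$ for all $t$.

*Case $\theta\ge1$.* If $|v_t|<1/3$, then $|z_t|\ge2/3$, so $|v_{t+1}|\ge1/3$. If $|v_t|\ge1/3$, then $|u_{t+1}|=1$ or $|u_{t+1}-u_t|\ge\theta\omega/3$. Thus any three consecutive times include one with $|u_t|\ge\min\{1,\theta\omega\}/6$. The window average of $|u_t|$ is therefore at least
$$\min\{1,\theta\omega\}/30\ge\min\{1,\theta\omega+\omega\}/60.$$

*Case $\theta<1$.* During a run of times with $|z_t|\le1/2$, we have $|v_t|\ge\sqrt3/2$, and $v_t$ cannot change sign. So $z_t$ moves monotonically by at least $\theta\sqrt3/2$ per step, and the run has fewer than $3/\theta$ times.

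Every block of $k=\lceil3/\theta\rceil\le4/\theta$ times therefore includes one with $|z_t|>1/2$. Since $|z_{t+1}-z_t|\le\theta$, at least $1/(4\theta)$ times in the block have $|z_t|\ge1/4$. The block average of $|z_t|$ is at least $1/64$.

If the window has at least $k$ times, its average of $|u_t|$ is at least $\omega/128\ge(\theta\omega+\omega)/256$. Otherwise $T\le8/\theta$, so $1/(\eta_\nu T)\ge\epsilon/8$, and Example 1 gives $\bar f_T\ge\epsilon/16$. This proves part (a).

**Example 3 (Bias caused by noise).** Let $\epsilon=1$, $p=y(1)$ and $J=\frac12+\frac12u(p-\frac1{12})$. Then $f\ge|u|/24$. Add $\pm(1/4,-1/4)$ to the attacker's gradient, with independent fair signs. With the gradient representatives of Appendix B.1, all estimates have norm at most $4$. Writing $\beta=\eta_\alpha/4\le1/8$, the updates are
$$u_{t+1}=\operatorname{clip}_{[-1,1]}\big(u_t+\eta_\nu(p_t-\tfrac1{12})\big),\qquad p_{t+1}=\operatorname{clip}_{[0,1]}(p_t-\beta u_t\pm\beta).$$
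Let $\bar u$ and $\bar p$ be the window averages of $\mathbb E|u_t|$ and $\mathbb Ep_t$.

Clipping $u$ from above requires $u_t>1/2$. Hence $u_{t+1}-u_t\ge\eta_\nu(p_t-\frac1{12}-2|u_t|)$ at every step, and summing gives
$$\bar p\le\frac1{12}+2\bar u+\frac4{\eta_\nu T}.$$

Let $\chi(p)=3p^2-2p^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is $C^1$, $\frac32$-Lipschitz and unaffected by clipping. Also $\chi''(p)\ge6\cdot\mathbf 1\{p\ge0\}-12p_+$ almost everywhere. If $Z$ has the triangular density on $[-1,1]$, then for $p\in[0,1]$,
$$\frac{\chi(p+\beta)+\chi(p-\beta)}2-\chi(p)=\frac{\beta^2}2\mathbb E\chi''(p+\beta Z)\ge\frac{\beta^2}2(3-12p-2\beta)\ge\beta^2(1-6p).$$
The conditional expected increment of $\chi(p_t)$ is thus at least $\beta^2(1-6p_t)-\frac32\beta|u_t|$. Summing, and using $\beta\ge\eta_\nu/4$,
$$\beta(1-6\bar p)\le\frac32\bar u+\frac8{\eta_\nu T}.$$
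Substituting the bound on $\bar p$ yields $\eta_\alpha\le24\bar u+88/(\eta_\nu T)$. So this example or Example 1 has $\mathbb E\bar f_T=\Omega(\eta_\alpha)$. The other summands in part (b) follow from part (a), with no noise. ∎

## Appendix B. Full proof of the upper bounds

Write $\eta=\eta_\nu$, $K=HC$ and $\mathcal S_+=\operatorname{supp}\rho$. The symbol $\lesssim$ hides a polynomial in the parameters listed in the statement being proved.

### B.1 The mixed game

The function $J$ is the value of the Markov game with reward
$$r(s,a,b)=(1-\epsilon)\sum_{b'}\hat y_s(b')r_0(s,a,b')+\epsilon r_0(s,a,b)$$
and with kernel $P$ obtained from $P_0$ in the same way. In this game, let $V^{x,y}\in[0,H]^{\mathcal S}$ be the value vector and $\mathcal B^{x,y}W=r^{x,y}+\gamma P^{x,y}W$ the Bellman operator.

Define $(w^{x,y})^\top=\rho^\top(I-\gamma P^{x,y})^{-1}$. Then $w^{x,y}\ge\rho$ and $\|w^{x,y}\|_1=H$. The best responses of Definition 2 have $w^{x,y}\le K\rho$; call them *covered*. For every vector $W$,
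$$J(x,y)-\rho^\top W=(w^{x,y})^\top(\mathcal B^{x,y}W-W).\tag{2}$$

Let $U^x$ be the optimal value vector of the attacker's MDP against $x$. Coordinatewise, $U^x=\min_yV^{x,y}=\min_y\mathcal B^{x,y}U^x$. Also $\phi(x)=\rho^\top U^x$.

The policy gradient formula is $\nabla_{x_s}J=w_s^{x,y}q_s^{x,y}$, where
$$q_s^{x,y}(a)=\sum_by_s(b)\big[r(s,a,b)+\gamma P(\cdot|s,a,b)^\top V^{x,y}\big]\in[0,H].$$
The formula for $y$ is symmetric. Gradients are determined up to a constant in each state, which projection ignores, and we use these representatives. In particular $\|\nabla_xJ\|\le G_0:=H^2\sqrt A$, so $f$ is $G_0$-Lipschitz.

Put $\zeta=\epsilon H^2$. Changing $y$ changes $\mathcal B^{x,y}W$ by at most $\epsilon H$ when $W\in[0,H]^{\mathcal S}$. It changes each row of $P^{x,y}$ by at most $2\epsilon$ in $\ell_1$. Contraction and the resolvent identity then give
$$\|V^{x,y}-V^{x,y'}\|_\infty\le\zeta,\qquad\|q^{x,y}-q^{x,y'}\|_\infty\le\zeta,\qquad\|w^{x,y}-w^{x,y'}\|_1\le2\zeta.\tag{3}$$
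Hence $\|\nabla_xJ(x,y)-\nabla_xJ(x,y')\|\le L:=3\epsilon H^3\sqrt A$. It follows that $e(\cdot,y)=\max_{y'}[J(\cdot,y)-J(\cdot,y')]$ is $L$-Lipschitz.

### B.2 Sublevel sets of the exploitability

**Lemma 1.** *The value $\phi(x)$ depends only on $(x_s)_{s\in\mathcal S_+}$. If $\epsilon<1$, no victim action leads out of $\mathcal S_+$ against $\hat y$.*

*Proof.* Let $x$ be fully mixed, and let $y$ be a covered best response. Then $\gamma\rho^\top P^{x,y}\le(w^{x,y})^\top\le K\rho^\top$. So no victim action leads out of $\mathcal S_+$ against $y$. The benign kernel has weight $1-\epsilon$ in $P$, which proves the second claim.

If $x'$ agrees with $x$ on $\mathcal S_+$, then $\phi(x')\le J(x',y)=J(x,y)=\phi(x)$. Symmetry gives equality when both policies are fully mixed. Continuity gives it in general. ∎

For $h\ge0$, let $D_h(x)$ be the distance from $x$ to the nonempty compact set $\{f\le h\}$.

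**Lemma 2.** *Let $0<R\le1$ and $c=R/(4K\sqrt{2S})$. If $f(x)\le v$, then $D_{(1-2c)v}(x)\le R/2$.*

*Proof.* At each state, let $(\bar x_s,\bar y_s)$ solve the matrix game with entries $r(s,a,b)+\gamma P(\cdot|s,a,b)^\top U^x$. Write its value as $U^x(s)+\beta_s$. Since $x_s$ guarantees $U^x(s)$, we have $\beta\ge0$.

Let $x^*$ be a covered best response to $\bar y$. By (2),
$$f(x)\le J(x^*,\bar y)-\phi(x)\le K\rho^\top\beta.$$
Put $\theta=2cK\le1$ and $x'=(1-\theta)x+\theta\bar x$. For all $y$ we have $\mathcal B^{x',y}U^x-U^x\ge\theta\beta$. So (2) gives $\phi(x')-\phi(x)\ge\theta\rho^\top\beta\ge2cf(x)$. Finally, $\|x'-x\|\le\theta\sqrt{2S}=R/2$. ∎

The next lemma is the main step. Put $R_0=\mu/(2H\sqrt A)$.

**Lemma 3.** *Let $z$ be a nearest point to $x$ in $\{f\le h\}$. For any $y$, write $g=\nabla_xJ(x,y)$ and $e=e(x,y)$. Then:*

*(i) $\langle g,z-x\rangle\ge(f(x)-h)_+-e-H^3A\|z-x\|^2$.*

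*(ii) If $\|z-x\|\le R_0$, then $\langle g,z-x\rangle\ge\frac12(f(x)-h)_+-\frac32e$.*

*Proof.* Note that $\phi(z)-\phi(x)\ge(f(x)-h)_+$, since $z=x$ when $f(x)\le h$. Put $Z=V^{z,y}-V^{x,y}$ and $w=w^{x,y}$. The Bellman equations give
$$\langle q_s^{x,y},z_s-x_s\rangle=\big[(I-\gamma P^{z,y})Z\big](s).\tag{4}$$
Multiplying by $w_s$ and summing,
$$\langle g,z-x\rangle=\rho^\top Z-\gamma w^\top(P^{z,y}-P^{x,y})Z\ge\rho^\top Z-H\sqrt A\,\|z-x\|\,\|Z\|_\infty.\tag{5}$$
By (4), $\|Z\|_\infty\le H^2\sqrt A\|z-x\|$. Also $\rho^\top Z\ge\phi(z)-\phi(x)-e$. This proves (i).

For (ii), we first show that $U^z\ge U^x$. Define $z'_s=z_s$ where $U^z(s)\ge U^x(s)$, and $z'_s=x_s$ elsewhere. Let $W=\max\{U^z,U^x\}$ coordinatewise. Monotonicity gives $\mathcal B^{z',y'}W\ge W$ for every $y'$. Hence $U^{z'}\ge W$ and $f(z')\le h$.

If $z'\ne z$, then $z'$ is strictly closer to $x$, contradicting the choice of $z$. Thus $z'=z$ and $U^z\ge W\ge U^x$.

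Lemma 1 and the choice of $z$ also give $z_s=x_s$ outside $\mathcal S_+$. At those states, (4) gives $|Z(s)|\le\gamma\|Z\|_\infty$. So the maximum of $|Z|$ is attained on $\mathcal S_+$, and $\|Z\|_\infty\le\rho^\top|Z|/\mu$.

Now write $Z=Y-E$, where
$$Y=V^{z,y}-U^x\ge U^z-U^x\ge0,\qquad E=V^{x,y}-U^x\ge0.$$
Since $\rho^\top E=e$, inequality (5) yields
$$\langle g,z-x\rangle\ge\rho^\top Y-e-\tfrac12(\rho^\top Y+e).$$
The claim follows from $\rho^\top Y\ge\phi(z)-\phi(x)$. ∎

### B.3 Progress of the two players

**Lemma 4.** *For each state, let $p_s$ lie in a simplex and set $p_s^+=\mathcal P(p_s+\tau w_sq_s)$, where $\tau>0$ and $w\ge\rho$. Define*
$$I_s=\langle q_s,p_s^+-p_s\rangle,\qquad\lambda_s=\max_aq_s(a)-\langle q_s,p_s\rangle,\qquad\bar\lambda=\rho^\top\lambda.$$
*Then $I_s\ge0$, $\|p_s^+-p_s\|^2\le\tau w_sI_s$, and*
$$\sum_s\rho_sI_s\ge\frac{\bar\lambda^2}{2(\bar\lambda+S/\tau)}.$$

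*Proof.* For every $v$ in the simplex, projection gives
$$\tau w_s\langle q_s,v-p_s^+\rangle\le\langle p_s^+-p_s,v-p_s^+\rangle.$$
Taking $v=p_s$ proves the first two claims. Taking a vertex that maximizes $q_s$ gives $0\le\tau w_s(\lambda_s-I_s)\le\sqrt{2\tau w_sI_s}$.

For $\rho_s>0$, squaring gives $\lambda_s^2\le2I_s(\lambda_s+1/(\tau\rho_s))$. Equivalently,
$$\rho_sI_s\ge\frac{(\rho_s\lambda_s)^2}{2(\rho_s\lambda_s+1/\tau)}.$$
Sum over $s$ and apply Cauchy–Schwarz. ∎

**Lemma 5.** *Let $k\ge1$, $B>0$ and $m\ge0$. Suppose $u_t\ge0$ and*
$$u_{t+1}\le u_t-\frac{u_t^2}{2k(u_t+B)}+m.$$
*Then for $t\ge1$,*
$$u_t\le\max\big\{u_0\exp(-t/(8k)),\ 8kB/t,\ 8km,\ \sqrt{8kBm}\big\}.$$

*Proof.* Let $\psi(u)=u^2/(2k(u+B))$, and let $\bar u$ be the larger of the last two terms. Then $\psi\ge2m$ on $[\bar u,\infty)$, and $u-\psi(u)$ is increasing. So the sequence never leaves $[0,\bar u]$ after entering it.

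If $u_t>\bar u$, then $u_{j+1}\le u_j-\psi(u_j)/2$ for all $j<t$. The increasing concave function $\log u-B/u$ drops by at least $1/(4k)$ at each of these steps. Hence $t/(4k)\le\log(u_0/u_t)+B/u_t$. One of the two summands is at least $t/(8k)$, which gives the claim. ∎

Write $g_t=\nabla_xJ(x_t,y_t)$.

**Lemma 6.** *Suppose that for all $t\ge t_1$,*
$$\langle g_t,x_{t+1}-x_t\rangle\le G\|x_{t+1}-x_t\|.\tag{6}$$
*Then for $t\ge t_1$ and $z\in\mathcal X$,*
$$\|z-x_{t+1}\|^2\le\|z-x_t\|^2-2\eta\langle g_t,z-x_t\rangle+\eta^2G^2.\tag{7}$$
*Moreover, for $n\ge1$ and $t\ge t_1+n$,*
$$e_t\le\operatorname{poly}(S,A,H,C)\Big(\exp\big(-\tfrac n{8K}\big)+\frac1{\eta_\alpha n}+\epsilon\eta G+\sqrt{\epsilon\eta G/\eta_\alpha}\Big).\tag{8}$$

*Proof.* Projection gives
$$\|z-x_{t+1}\|^2\le\|z-x_t\|^2-2\eta\langle g_t,z-x_{t+1}\rangle-\|x_{t+1}-x_t\|^2.$$
Together with (6), this proves (7). Taking $z=x_t$ in the same inequality gives $\|x_{t+1}-x_t\|\le\eta G$.

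Apply Lemma 4 to the attacker, with negated action values and $\tau=\eta_\alpha$. Identity (2) with $W=V^{x_t,y_t}$ gives
$$J(x_t,y_t)-J(x_t,y_{t+1})=\sum_sw_s^{x_t,y_{t+1}}I_s\ge\sum_s\rho_sI_s.$$
The same identity for a covered best response gives $e_t\le K\bar\lambda$. Since $e(\cdot,y_{t+1})$ is $L$-Lipschitz,
$$e_{t+1}\le e_t-\frac{e_t^2}{2K(e_t+KS/\eta_\alpha)}+L\eta G.$$
Lemma 5 now gives (8). ∎

**Lemma 7.** *Let $R,c$ be as in Lemma 2, and let $0<\eta\xi\le R^2/2$. Suppose that for all $t\ge t_0$ and $h\ge0$,*
$$D_h(x_t)\le R\quad\Longrightarrow\quad D_h(x_{t+1})^2\le D_h(x_t)^2-\eta(f_t-h)_++\eta\xi.\tag{9}$$
*For an integer $n\ge1$, put*
$$\ell=\frac{2\xi}c+\frac{16K^2S}{\eta n}.$$
*Then the average of $f_t$ over any $n$ or more consecutive times $t\ge t_0+n$ is at most $2\ell$. For $T\ge t_0+2n$, we have $f_T\le2\ell+\xi\log n$.*

*Proof.* *Reaching level $\ell$.* Suppose $f_k\le v$, where $k\ge t_0$ and $v\ge\ell$. Put $h=(1-2c)v$, so that $D_h(x_k)\le R/2$ by Lemma 2. While $f_t>(1-c)v$, inequality (9) decreases $D_h^2$ by at least $\eta cv/2$ per step. The level $(1-c)v$ is therefore reached within $R^2/(2\eta cv)$ steps.

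Sum over the levels $v=\ell(1-c)^{-j}$ with $j\ge1$. The level $\ell$ is reached within
$$\frac{R^2}{2\eta c^2\ell}=\frac{16K^2S}{\eta\ell}\le n$$
steps after $t_0$.

*Averages.* Now put $h=(1-2c)\ell$. Once level $\ell$ has been reached, $D_h(x_t)\le R$ at all later times. Indeed, if $f_t\le\ell$, then $D_h(x_{t+1})^2\le R^2/4+\eta\xi\le R^2$. If $f_t>\ell$, then $f_t-h\ge\xi$, and $D_h$ does not increase.

Summing (9), the average of $f_t$ over any $j$ consecutive times $t\ge t_0+n$ is at most
$$\ell+\xi+\frac{R^2}{\eta j}.\tag{10}$$
Since $3\xi+1/(\eta n)\le\ell$, this proves the first claim.

*Last iterate.* Let $F_j$ be the average of $f_{T-j+1},\dots,f_T$, and let $n'=\min\{n,\lceil R^2/(\eta\xi)\rceil\}$. Fix $1\le j<n'$ and take $h=f_{T-j}$.

The quantity $D_h^2$ is zero at time $T-j$ and grows by at most $\eta\xi$ per step. So (9) applies at all times $T-j,\dots,T$. Summing gives $F_{j+1}\le f_{T-j}+\xi$, and hence
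$$jF_j=(j+1)F_{j+1}-f_{T-j}\le jF_{j+1}+\xi.$$
Thus $f_T=F_1\le F_{n'}+\xi(1+\log n)$. By (10), $F_{n'}\le\ell+2\xi+1/(\eta n)$, which completes the proof. ∎

### B.4 Proof of Theorem 1

**Part (a).** The claim is trivial for $T<8$, because $f\le H$. Otherwise let $n=\lfloor T/8\rfloor\ge T/16$. We use four stages of $n$ steps.

*Stage 1: the victim nearly solves the benign MDP.* Let $\hat f_t=\max_xJ(x,\hat y)-J(x_t,\hat y)$. Apply Lemma 4 to the victim's step from $x=x_t$ to $x^+=x_{t+1}$. It gives $\|x_s^+-x_s\|_1\le\min\{2,\sqrt{A\eta HI_s}\}$. By (3),
$$\langle q_s^{x,\hat y},x_s^+-x_s\rangle\ge I_s-\zeta\|x_s^+-x_s\|_1\ge\tfrac12I_s-m_0,$$
where $m_0=\min\{2\zeta,\ \zeta^2A\eta H/2\}$. Identity (2) then gives
$$\hat f_{t+1}\le\hat f_t-\tfrac12\sum_s\rho_sI_s+Hm_0.$$
Using a covered best response to $\hat y$, it also gives $\hat f_t\le K(\bar\lambda+2\zeta)$.

Therefore $u_t=(\hat f_t-2K\zeta)_+$ satisfies Lemma 5 with $k=2K$, $B=KS/\eta$ and $m=Hm_0$. Here $m\lesssim\epsilon$ and $Bm\lesssim\epsilon^2$. Using (3) once more, for all $t\ge n$,
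$$f_t\le\hat f_t+\zeta\lesssim\frac1{\eta T}+\exp\Big(-\frac T{256K}\Big)+\epsilon.\tag{11}$$

Let $\Lambda_0\ge1$ be a polynomial to be chosen in Stage 4. If $\epsilon\le\Lambda_0\mathcal E$, then (11) proves the theorem. So assume $\mathcal E<\epsilon/\Lambda_0$. The minimum in $\mathcal E$ is then attained by its second argument, and
$$\eta T\epsilon>1,\qquad\eta\mathcal E\le\eta\epsilon<1/\Lambda_0,\qquad\hat f_t\lesssim\epsilon\quad(t\ge n).\tag{12}$$
The hidden constants in this case do not depend on $\Lambda_0$.

*Stage 2: the victim's steps become small.* We show that (6) holds for $t\ge2n$ with some $G\lesssim\epsilon$. If $\epsilon=1$, take $G=G_0$. Now suppose $\epsilon<1$.

Let $q^*$ be the optimal action values of the victim's MDP against $\hat y$. On $\mathcal S_+$, the vector $V^{x_t,\hat y}$ is within $\hat f_t/\mu$ of the optimal value vector. By Lemma 1, (3) and (12), there is a $\kappa$ with $16\epsilon/\mu\le\kappa\lesssim\epsilon$ such that
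$$\|q_s^{x_t,y_t}-q_s^*\|_\infty\le\kappa\qquad(s\in\mathcal S_+,\ t\ge n).$$

Fix $s\in\mathcal S_+$, and sort the actions by decreasing $q_s^*$. Let $N_s$ consist of the actions before the first consecutive gap larger than $4\kappa$, or of all actions if there is no such gap. For $t\ge n$, the vector $q=q_s^{x_t,y_t}$ varies by at most $4A\kappa$ on $N_s$. There is also a number $\theta_0$, depending on $t$, with $q\ge\theta_0+\kappa$ on $N_s$ and $q\le\theta_0-\kappa$ outside $N_s$.

For some $\theta$, the projection has the form
$$x_s^+(a)=\big(x_s(a)+\eta w_s(q(a)-\theta)\big)_+.$$
If $\theta\le\theta_0$, every action in $N_s$ gains at least $\eta\mu\kappa$. Otherwise every action outside $N_s$ loses at least $\eta\mu\kappa$ or receives probability zero. In both cases, the mass $o_t$ outside $N_s$ satisfies $o_{t+1}\le(o_t-\eta\mu\kappa)_+$. Since $n\eta\mu\kappa\ge\eta T\epsilon>1$, this mass is zero for all $t\ge2n$.

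For such $t$, the vector $x_s^+-x_s$ is supported on $N_s$ and sums to zero. So its inner product with $q$ is at most $4A^{3/2}\kappa\|x^+-x\|$. The states outside $\mathcal S_+$ have total weight at most $2\zeta$ in $w^{x_t,y_t}$, by Lemma 1 and (3). Thus (6) holds with
$$G=4HA^{3/2}\kappa+2\zeta H\sqrt A\lesssim\epsilon.$$

*Stage 3: the attacker tracks its best response.* Apply (8) with $t_1=2n$. Since $\eta_\alpha\ge\eta$,
$$\bar e:=\sup_{t\ge3n}e_t\lesssim\mathcal E.$$

*Stage 4: the victim converges.* By (7) and Lemma 3(ii), condition (9) holds with
$$t_0=3n,\qquad R=R_0,\qquad\xi=3\bar e+\eta G^2\lesssim\mathcal E.$$
By (12), $\eta\xi\lesssim1/\Lambda_0$. Choose the polynomial $\Lambda_0$ large enough that $\eta\xi\le R_0^2/2$. Lemma 7 now applies with $\ell\lesssim\mathcal E$. Since $4n\le T/2$, it gives both bounds in part (a).

**Part (b).** Here the hidden constants depend only on $S,A,H,C$. The claim is trivial if $\eta T\le3$. Otherwise let $t_0=\lfloor T/3\rfloor\ge T/6\ge1/(2\eta)$.

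Condition (6) always holds with $G=G_0$. Using $\eta_\alpha\ge1/\eta$ and $\exp(-u)\le1/u$ in (8), we get
$$\bar e:=\sup_{t\ge t_0}e_t\lesssim\eta.$$
By (7) and Lemma 3(i), condition (9) holds with
$$R=\sqrt\eta,\qquad\xi=2\bar e+2H^3A\eta+\eta G_0^2\lesssim\eta.$$

If $\xi>1/2$, then $1\lesssim\sqrt\eta$ and the claim is trivial. Otherwise $\eta\xi\le R^2/2$, and we apply Lemma 7 with $n=\min\{t_0,\lceil\eta^{-3/2}\rceil\}$. Then $\ell\lesssim\sqrt\eta+1/(\eta T)$ and $\xi\log n\lesssim\sqrt\eta$, which proves part (b). ∎

### B.5 Proof of Theorem 2

In this proof, enlarge $A$ to $\max\{|\mathcal A_\nu|,|\mathcal A_\alpha|\}$ and $K$ to $H/\mu$. Take $R=R_0$, and let $c$ be as in Lemma 2. Define the potential
$$\Psi_f(x)=\int_0^\infty\min\{D_h(x),R\}^2\,dh\le f(x).$$
Let $\tilde g_t$ be the victim's gradient estimate, and let $\mathbb E_t$ denote expectation given the past.

*The victim.* We bound the change in the integrand over three ranges of $h$.

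- If $h\le f_t$ and $D_h(x_t)\le R$, nonexpansiveness of projection and Lemma 3(ii) bound its expected change by $-\eta(f_t-h)+3\eta e_t+\eta^2\sigma^2$. By Lemma 2, this range contains $[(1-2c)f_t,f_t]$.
- If $D_h(x_t)>R$, the integrand cannot increase.
- If $h>f_t$, the new integrand is at most $\eta^2\|\tilde g_t\|^2$. It vanishes for $h\ge f_t+G_0\eta\|\tilde g_t\|$.

Integrating, and then using Young's inequality, we find $1\le M\lesssim1$ such that
$$
\begin{aligned}
\mathbb E_t\Psi_f(x_{t+1})-\Psi_f(x_t)&\le-2c^2\eta f_t^2+\eta f_t(3e_t+\eta\sigma^2)+G_0\eta^3\sigma^3\\
&\le-c^2\eta f_t^2+M\eta(e_t^2+\eta^2).
\end{aligned}\tag{13}
$$

*The attacker.* With $x_t$ frozen, the attacker maximizes the reward $1-r$ in an MDP. This is a game whose opponent has one action, so the opponent's error is zero and the mismatch coefficient is at most $1/\mu$. The preceding argument therefore applies with $e(x_t,\cdot)$ in place of $f$.

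If a function changes uniformly by at most $m$, its old $h$-sublevel set lies in its new $(h+m)$-sublevel set. Its potential thus increases by at most $R^2m\le m$. Here $m\le L\eta\|\tilde g_t\|$. So $\Phi_t=\Psi_{e(x_t,\cdot)}(y_t)\le e_t$ satisfies
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-c^2\eta_\alpha e_t^2+M\eta_\alpha^3+L\sigma\eta.\tag{14}$$

*Combining the two.* Put
$$M'=\frac{2M}{c^2},\qquad\beta=\eta_\alpha+\sqrt{\eta/\eta_\alpha},\qquad u_t=\mathbb E\Big[\Psi_f(x_t)+\frac{M'\eta}{\eta_\alpha}\Phi_t\Big].$$
By (13) and (14), there is a constant $m\lesssim\eta\beta^2$ such that
$$u_{t+1}\le u_t-c^2\eta\,\mathbb E(f_t^2+e_t^2)+m.\tag{15}$$
Also $u_t^2\le2M'^2\,\mathbb E(f_t^2+e_t^2)$. Lemma 5 therefore applies with $k=1$ and $B=M'^2/(c^2\eta)$. Since $\eta\le1$ and $\beta\le2$, it gives $u_t\lesssim1/(\eta t)+\beta$.

Finally, sum (15) over $T/2<t\le T$. The average of $\mathbb Ef_t^2$ over these times is
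$$\lesssim\frac{u_{\lfloor T/2\rfloor+1}}{\eta T}+\beta^2\lesssim\Big(\frac1{\eta T}+\beta\Big)^2.$$
Jensen's inequality completes the proof. ∎
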